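# Abruptness without transfer in the Gradual Learning Algorithm for Stochastic OT

Claude

*Autonomous unpublished manuscript*

## Abstract

Must a learner that starts with no preferences do its fastest learning first? Moreton (2018) proved that a gradient-ascent Maximum Entropy learner must, if its forced-choice test is matched to its training, and asked whether related learners behave likewise. This paper keeps his continuous-time update rule, matched test and log-odds measure, and changes the grammar to Gaussian Stochastic Optimality Theory with binary constraints. The main result is that only the two ends of the learning curve remain restricted. Take any continuously differentiable curve that starts at chance and levels off at or above chance. For a suitable tableau, target grammar and learning rate, a learner that starts from zero weights and converges to the target follows that curve as closely as desired, in height and in slope, for all time. Moreton's result that nearby learners never move apart carries over exactly when the possible winners form a matroid. With $m$ constraints, the worst exponential rate of separation is of order $\sqrt m$.

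## 1 Introduction

The Gradual Learning Algorithm (GLA) for Stochastic Optimality Theory (Boersma, 1997; Boersma and Hayes, 2001) and gradient ascent for Maximum Entropy grammars are close relatives (Jäger, 2007). When the constraints are binary, they use the same update. They differ only in how weights are turned into probabilities.

For the Maximum Entropy learner, Moreton (2018, Propositions 1–3) established three regularities:

- **M1.** Log-likelihood rises and never accelerates.
- **M2.** If the test is matched to the training, two-alternative forced-choice (2AFC) log-odds never change faster than they do at the start.
- **M3.** Nearby learners never move apart in weight space.

He concluded that abrupt improvement in that learner is a sign of transfer, that is, of unequal initial preferences. He closed by asking whether the results extend to the GLAs, and whether a difference might serve to tell the models apart.

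The closest earlier work does not decide this for Stochastic OT. M1 is an instance of a general property of convex gradient flows (see Barzilai et al., 2025), but the GLA need not be such a flow. Abrupt curves have appeared in particular GLA simulations (Boersma, 1998; Boersma and Levelt, 2000; Jesney, 2016). Pater (2008) showed that the GLA can fail to converge on data that its grammar can represent, whereas its Harmonic Grammar counterpart converges on representable categorical data (Boersma and Pater, 2016). These findings leave open what a GLA learner can do if it starts from zero, takes a matched test, and succeeds.

The answers below are for binary constraints and continuous-time batch learning. M3 holds precisely for matroid tableaus (Section 3). In general it must be weakened by a factor $\exp(\Theta(\sqrt m)\,t)$ (Section 4). M2 cannot be replaced by any restriction on the middle of the curve that holds for all tableaus and survives small perturbations: we determine the closure of the set of learning curves, and it is cut out by end conditions alone (Sections 5–7). A single tableau with 34 constraints already allows arbitrarily long stagnation followed by a rise of fixed height and duration (Section 8).

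Theorems of the form "any behavior is possible" have precedents in Smale (1976), for competing species, and Greenbaum et al. (1996), for an iterative linear solver.

## 2 The learner and the experiment

A *tableau* consists of finitely many candidates $x_j$ and constraints $c_1,\dots,c_m$. We put $c_i(x_j)=1$ if $x_j$ satisfies $c_i$, and $0$ otherwise. The matrix of these scores is $C$. The *profile* of a candidate is the set of constraints that it satisfies.

Given weights (ranking values) $\mathbf w$, the grammar draws independent standard normal variables $\xi_1,\dots,\xi_m$ and ranks the constraints by decreasing $w_i+\xi_i$. Each constraint in turn eliminates the surviving candidates that violate it, unless all of them do. Remaining ties are broken uniformly. Write $\mathbf p(\mathbf w)$ for the distribution of the winner. It is unchanged by adding a multiple of $\mathbf 1=(1,\dots,1)$ to $\mathbf w$.

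Two facts will be used repeatedly. First, if some profile contains the top $k$ constraints of a ranking, then so does the winner's profile. Second, for any bounded measurable $Y$, the function $E[Y(\mathbf w+\boldsymbol\xi)]$ is smooth in $\mathbf w$, and differentiating the normal density gives

$$\frac{\partial}{\partial w_i}E[Y(\mathbf w+\boldsymbol\xi)]=E[\xi_i\,Y(\mathbf w+\boldsymbol\xi)].\tag{1}$$

On each trial the GLA compares a datum $x$, drawn from a training distribution $\mathbf p^+$, with its own output $x'$. It adds a small multiple of $c_i(x)-c_i(x')$ to $w_i$. As in Moreton (2018), we study the averaged rule in continuous time:

$$\dot{\mathbf w}=\eta\,C\big(\mathbf p^+-\mathbf p(\mathbf w)\big).\tag{2}$$

The learning rate $\eta>0$ only sets the unit of time.

A test trial draws one candidate from a distribution $\mathbf r^+$ and one from $\mathbf r^-$, and the learner chooses between them in proportion to their probabilities. The expected log-odds of a correct response is

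$$\lambda(t)=\sum_j(r_j^+-r_j^-)\log p_j(\mathbf w(t)).$$

The test is *matched* if $\mathbf p^+-\mathbf p(\mathbf w(0))=\alpha(\mathbf r^+-\mathbf r^-)$ for some $\alpha>0$. This is the hypothesis of M2, whose conclusion is $|\lambda'(t)|\le\lambda'(0)$.

Call an experiment *standard* if the following hold:

1. $\mathbf w(0)=\mathbf 0$, and $\mathbf p(\mathbf 0)$ is uniform.
2. $\mathbf p^+=\mathbf p(\mathbf w^*)$ for some target grammar $\mathbf w^*$.
3. $\mathbf r^+=\mathbf p^+$, and $\mathbf r^-$ is uniform.

The test is then matched, and any other matched test would only multiply $\lambda$ by a positive constant. The same test is also matched for a Maximum Entropy learner with zero initial weights, so that learner obeys M2 on the same tableau and data. A standard experiment is *successful* if $\mathbf w(t)\to\mathbf w^*$ modulo multiples of $\mathbf 1$.

Our examples will be specified by a family $\mathcal B$ of profiles, none of which contains another. Each member of such a family wins when its own constraints are ranked first. To obtain a tableau, create one candidate for each of the $m!$ rankings, with the profile that this ranking selects from $\mathcal B$. Every member of $\mathcal B$ then occurs, and every candidate has probability $1/m!$ at $\mathbf w=\mathbf 0$.

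Each example will have a group of permutations of the constraints that preserves $\mathcal B$. Call its orbits on the constraints *blocks*, and its orbits on $\mathcal B$ *types*. Let $P_\tau(\mathbf w)$ be the probability that the winner has type $\tau$. Let $\gamma_i(\tau)$ be the fraction of block $i$ contained in a profile of that type.

If the weights are constant on blocks, then profiles of the same type are equiprobable, and constraints in the same block are satisfied equally often. So if $\mathbf w(0)$ and $\mathbf w^*$ are constant on blocks, then $\mathbf w(t)$ is too. The common weight of block $i$ obeys

$$\dot w_i=\eta\sum_\tau\big(P_\tau(\mathbf w^*)-P_\tau(\mathbf w)\big)\gamma_i(\tau),\tag{3}$$

and in a standard experiment

$$\lambda=\sum_\tau\big(P_\tau(\mathbf w^*)-P_\tau(\mathbf 0)\big)\log\frac{P_\tau(\mathbf w)}{P_\tau(\mathbf 0)}.\tag{4}$$

With just two blocks $A$ and $B$, everything depends on the gap $\theta=w_A-w_B$:

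$$\dot\theta=\eta\big(f(\theta^*)-f(\theta)\big),\qquad f(\theta)=\sum_\tau P_\tau(\theta)\big(\gamma_A(\tau)-\gamma_B(\tau)\big).\tag{5}$$

## 3 Nearby learners always stay together exactly when the winners form a matroid

Let $\mathcal B$ be the family of inclusion-maximal profiles of a tableau. These are the profiles that can win. OT evaluation is the greedy algorithm on $\mathcal B$: it goes down the ranking and keeps each constraint that can be satisfied together with those already kept.

The Rado–Edmonds theorem says that greedy selection finds a member of $\mathcal B$ of maximum total weight, for every real weighting, if and only if $\mathcal B$ is the family of bases of a matroid (Edmonds, 1971; Oxley, 2011, §1.8). This condition also decides M3.

**Proposition 1.** *Fix a tableau and a training distribution. If $\mathcal B$ is the family of bases of a matroid, the Euclidean distance between two solutions of (2) never increases. Otherwise there are arbitrarily close initial weights for which it increases at first.*

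*Proof.* Let $\mathbf s(\mathbf z)$ be the indicator vector of the profile that wins when the constraints are ranked by $\mathbf z$. Put $F(\mathbf w)=C\mathbf p(\mathbf w)=E[\mathbf s(\mathbf w+\boldsymbol\xi)]$. For two solutions,

$$\frac{d}{dt}\|\mathbf w-\mathbf w'\|^2=-2\eta\,\big(F(\mathbf w)-F(\mathbf w')\big)\cdot(\mathbf w-\mathbf w').\tag{6}$$

In the matroid case, $\mathbf s(\mathbf z)$ maximizes the inner product with $\mathbf z$ over $\mathcal B$. Adding the resulting inequalities for $\mathbf z$ and $\mathbf z'$ gives $(\mathbf s(\mathbf z)-\mathbf s(\mathbf z'))\cdot(\mathbf z-\mathbf z')\ge0$. Put $\mathbf z=\mathbf w+\boldsymbol\xi$ and $\mathbf z'=\mathbf w'+\boldsymbol\xi$ and take expectations. This shows that (6) is nonpositive.

Conversely, suppose that for some $\rho>0$ the inner product in (6) is nonnegative whenever $\|\mathbf w-\mathbf w'\|<\rho$. Subdividing a segment shows that it is nonnegative for all pairs. Take $\mathbf z$ and $\mathbf z'$, each with distinct coordinates, and use the pair $R^2\mathbf z$, $R\mathbf z'$. As $R\to\infty$, we have $F(R^2\mathbf z)\to\mathbf s(\mathbf z)$ and $F(R\mathbf z')\to\mathbf s(\mathbf z')$. Dividing by $R^2$ gives

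$$\big(\mathbf s(\mathbf z)-\mathbf s(\mathbf z')\big)\cdot\mathbf z\ge0.$$

Every member of $\mathcal B$ is selected by some $\mathbf z'$. Greedy selection is therefore optimal for every weighting without ties. By continuity it is optimal for every weighting, however ties are broken. Hence $\mathcal B$ is the family of bases of a matroid. □

In the matroid case, comparing a solution with its own time shifts shows that $\|\dot{\mathbf w}\|$ never increases. Moreton's Cauchy–Schwarz argument then gives M2 for the mean harmony difference $\mathbf w\cdot C(\mathbf r^+-\mathbf r^-)$, although in Stochastic OT this quantity need not equal $\lambda$.

The condition is restrictive. It holds when $C$ is an identity matrix, but it already fails for the two profiles $\{c_1,c_2\}$ and $\{c_3\}$. That two-against-one conflict is the building block of Pater's (2008) example.

## 4 The worst rate of separation is of order $\sqrt m$

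**Proposition 2.** *For any tableau with $m$ constraints, two solutions of (2) satisfy*

$$\|\mathbf w(t)-\mathbf w'(t)\|\le e^{\eta t\sqrt m/2}\,\|\mathbf w(0)-\mathbf w'(0)\|.$$

*There is a constant $\kappa>0$ such that, for every sufficiently large $m$, some standard experiment with $m$ constraints has the following property. For $\mathbf w(0)=\mathbf 0$ and $\mathbf w'(0)$ tending to $\mathbf 0$ along a suitable line,*

$$\lim\frac{\|\mathbf w(t)-\mathbf w'(t)\|}{\|\mathbf w(0)-\mathbf w'(0)\|}\ge e^{\kappa\eta t\sqrt m}\qquad\text{for every }t\ge0.$$

*Proof.* For unit vectors $\mathbf u$ and $\mathbf v$, equation (1) gives

$$\mathbf u^TDF(\mathbf w)\,\mathbf v=E\big[\big(\mathbf u\cdot(\mathbf s(\mathbf w+\boldsymbol\xi)-\tfrac12\mathbf 1)\big)(\mathbf v\cdot\boldsymbol\xi)\big].$$

Since $\|\mathbf s-\tfrac12\mathbf 1\|=\sqrt m/2$ and $E|\mathbf v\cdot\boldsymbol\xi|\le1$, the map $F$ is Lipschitz with constant $\sqrt m/2$. Grönwall's inequality gives the upper bound.

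For the lower bound it suffices to treat $m=16j+4$, since we can add constraints that no candidate satisfies. Let each of two blocks $A$ and $B$ consist of $4j+1$ disjoint pairs of constraints. There are two kinds of profile:

- **Kind I:** any $2j$ whole pairs from $A$, together with any $3j$ constraints from $B$.
- **Kind II:** the same with $A$ and $B$ exchanged.

In (5) we then have

$$f(\theta)=\frac{j}{8j+2}\big(1-2P_{\rm II}(\theta)\big).\tag{7}$$

Call a ranking *exceptional* if, in either block, the highest $3j$ constraints of that block lie within $2j$ pairs. The order within a block is uniformly random. By a union bound and Stirling's formula, the probability $e_j$ of an exceptional ranking satisfies

$$e_j\le2\binom{4j+1}{2j}\binom{4j}{3j}\Big/\binom{8j+2}{3j}=\left(\frac{3125}{4096}\right)^{j+o(j)}.$$

Take the larger noise value in each pair of $A$, and let $Z_A$ be the median of these $4j+1$ values. Define $Z_B$ likewise.

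Suppose the ranking is not exceptional and $Z_A+\theta>Z_B$. Consider its top segment, ending with the constraint that supplies $Z_A$. This segment meets $2j+1$ pairs of $A$, contains at most $3j$ members of $A$, and meets at most $2j$ pairs of $B$. It lies in a profile of kind II and in none of kind I, so kind II wins. Symmetrically, kind I wins a nonexceptional ranking with $Z_A+\theta<Z_B$.

Thus the indicators of "kind II wins" and "$Z_B-Z_A<\theta$" differ only on exceptional rankings. Let $\rho_j$ be the density of $Z_A$. By (1) and Cauchy–Schwarz,

$$\Big|P_{\rm II}'(0)-\int\rho_j^2\Big|\le\sqrt{m\,e_j}\longrightarrow0.$$

The larger of two independent normal variables has a continuous positive density. Chebyshev's inequality for binomial counts therefore puts $Z_A$, with probability at least $1/2$, in a fixed interval $J$ of length $O(j^{-1/2})$. Hence $\int\rho_j^2\ge1/(4|J|)$. By (7), $-f'(0)\ge\kappa\sqrt m$ for some absolute $\kappa>0$ and all large $j$.

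Take the target $\mathbf w^*=\mathbf 0$, so that $\mathbf w(t)\equiv\mathbf 0$. Start the second learner at $\theta(0)/2$ on $A$ and $-\theta(0)/2$ on $B$. All profiles have size $7j$, so the sum of its weights stays zero, and $\|\mathbf w'(t)\|$ is proportional to $|\theta(t)|$. Linearizing (5) gives $\theta(t)/\theta(0)\to e^{-\eta f'(0)t}$ as $\theta(0)\to0$. □

In this example, promoting $A$ makes the winner satisfy *fewer* constraints of $A$. The top of the ranking chooses the winner, but the update responds to the winner's whole profile. The next two sections control these two things separately.

## 5 With many constraints, the winner's type is nearly multinomial

Fix positive integers $d$, $k$ and $s$. There will be $d$ blocks, each made of $N\ge k$ disjoint *clusters* of $s$ constraints. Put $M=Ns$.

Let $\nu=(\nu_1,\dots,\nu_d)$ range over the nonnegative integer vectors with sum $k$. Whenever $\nu_i>0$, fix a number $s_i(\nu)\in\{1,\dots,s\}$. A profile of type $\nu$ is formed by choosing, in each block $i$, any $\nu_i$ clusters and any $s_i(\nu)$ constraints from each of them.

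Every profile meets exactly $k$ clusters, and these determine its type and its size. So no profile contains another. The blocks and types are the orbits of the group that permutes clusters within blocks and constraints within clusters. Moreover,

$$\gamma_i(\nu)=\nu_i\,s_i(\nu)/M,\tag{8}$$

read as $0$ when $\nu_i=0$.

The numbers $s_i(\nu)$ thus enter the update (3) directly. In the limit, however, they have no effect on which type wins. For $y\in\mathbb R^d$, write $q_i(y)=e^{y_i}/\sum_l e^{y_l}$.

**Proposition 3.** *Give block $i$ the weight $y_i/a_M$, where $a_M=\sqrt{2\log M}$. As $N\to\infty$ with the other parameters fixed,*

$$P_\nu\longrightarrow\binom{k}{\nu}\prod_i q_i(y)^{\nu_i}.$$

*The functions and their first derivatives in $y$ converge uniformly on compact sets.*

The pointwise limit rests on the classical link between extreme-value noise and Luce's choice rule (see Yellott, 1977). We need the derivatives as well.

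*Proof.* Fix a sequence of block labels $i_1,\dots,i_k$. Let $Q_M(y)$ be the probability that the top $k$ constraints carry these labels, in this order.

For suitable constants $b_M$, the $k$ largest of $M$ independent variables $a_M(\xi-b_M)$ converge jointly in distribution to the $k$ largest points of a Poisson process with intensity $e^{-z}dz$ (Resnick, 1987, Chs. 1 and 4). Adding $y_i$ multiplies this intensity by $e^{y_i}$. When independent Poisson processes with proportional intensities are superposed, the labels of successive points are independent, here with distribution $q(y)$. The limit has no ties, so

$$Q_M(y)\to q_{i_1}(y)\cdots q_{i_k}(y).\tag{9}$$

By symmetry, $Q_M$ is a constant multiple of the probability that $k$ specified constraints occupy the top $k$ places in a specified order. That is the Gaussian measure of a convex set translated by a linear function of $y$. Convolutions of log-concave functions are log-concave (Prékopa, 1973), so $\log Q_M$ is concave.

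When differentiable concave functions on $\mathbb R^d$ converge pointwise to a finite differentiable function, they and their gradients converge uniformly on compact sets (Rockafellar, 1970, Theorems 10.8 and 25.7). So (9) holds in that stronger sense. Summing over label sequences gives the claimed convergence for $\widehat P_\nu$, the probability that the top $k$ constraints include exactly $\nu_i$ from each block $i$.

It remains to compare $P_\nu$ with $\widehat P_\nu$. Suppose the top $k$ constraints lie in different clusters and have block counts $\nu$. Some profile contains them all, and every such profile has type $\nu$, so the winner has type $\nu$. The event $\mathcal A$ that two of the top $k$ share a cluster has probability at most $\binom k2(s-1)/(M-1)$ for every $y$, by exchangeability within blocks.

Hence $P_\nu-\widehat P_\nu=E[Y]$, where $Y$ is a function of the ranking and $|Y|\le1_{\mathcal A}$. This difference is $O(1/M)$. The sum of the noise variables in a block has fourth moment $3M^2$, so (1) and Hölder's inequality give

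$$\Big|\frac{\partial}{\partial y_i}E[Y]\Big|\le a_M^{-1}\Pr(\mathcal A)^{3/4}(3M^2)^{1/4}=O(M^{-1/4}).$$

Both estimates are uniform in $y$. □

## 6 The learner can imitate any smooth vector field that vanishes at the target

Let $\mathcal E=\{u\in\mathbb R^d:\sum_iu_i=0\}$, where $d\ge2$, and let $\Pi$ be the orthogonal projection onto $\mathcal E$. Two maps are *$\delta$-close in $C^1(D)$* if their values, and also their derivatives in operator norm, differ by less than $\delta$ throughout $D$.

**Proposition 4.** *Let $V:\mathcal E\to\mathcal E$ be continuously differentiable, with $V(u^*)=0$. Let $D\subset\mathcal E$ be a closed ball containing $0$ and $u^*$, and let $\delta>0$. There are a standard experiment and smooth maps $\widetilde V:\mathcal E\to\mathcal E$ and $\widetilde\ell:\mathcal E\to\mathbb R$ such that:*

*(a) $\widetilde V(u^*)=0$, and $\widetilde V$ is $\delta$-close to $V$ in $C^1(D)$.*

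*(b) $\widetilde\ell$ is $\delta$-close to the function $u\mapsto u^*\cdot u$ in $C^1(D)$.*

*(c) If $\dot u=\widetilde V(u)$ and $u(0)=0$, then $\lambda(t)=\widetilde\ell(u(t))$. A fixed linear map sends $u(t)$ to $\mathbf w(t)$ and $u^*$ to $\mathbf w^*$, modulo multiples of $\mathbf 1$.*

*Proof.* Polynomials are dense in $C^1(D)$, and subtracting a small constant restores the zero at $u^*$. So we may assume that $V$ is a polynomial. We choose $k$, then the numbers $s_i(\nu)$, and finally $N$.

*Choosing $k$.* In this proof, $q$ abbreviates $q(\sqrt{d/k}\,u)$. Define

$$\beta_\nu(u)=\binom k\nu\prod_iq_i^{\nu_i},\qquad J_k(u)=\sqrt{kd}\,\Big(q-\frac1d\mathbf 1\Big),\qquad V_k(u)=d^d\,q_1\cdots q_d\;V(J_k(u)).$$

The derivative of $y\mapsto q(y)$ at $0$ is $\Pi/d$. As $k\to\infty$, therefore, $J_k$ tends to the identity and $d^dq_1\cdots q_d$ tends to $1$, both in $C^1(D)$. So $V_k\to V$ in $C^1(D)$. Fix $k\ge d+\deg V$ so large that $V_k-V_k(u^*)$ is $\delta/3$-close to $V$, and $J_k(u^*)\cdot u$ is $\delta/3$-close to $u^*\cdot u$.

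*Choosing the profiles.* Since $\sum_iq_i=1$, we can write $V(J_k(u))$ as a homogeneous polynomial of degree $k-d$ in $q$, with coefficients in $\mathcal E$. Multiplying by $d^dq_1\cdots q_d$ gives a Bernstein expansion

$$V_k(u)=\sum_\nu\beta_\nu(u)\,v(\nu),$$

where $v(\nu)\in\mathcal E$, and $v(\nu)=0$ whenever some $\nu_i=0$.

For $\nu$ with all entries positive, put $g^0(\nu)=K\mathbf 1-v(\nu)$, with $K$ large enough to make all of these vectors positive. For the other $\nu$, put $g^0(\nu)=0$. Then $\Pi g^0(\nu)=-v(\nu)$ for every $\nu$, and so

$$\sum_\nu\big(\beta_\nu(u^*)-\beta_\nu(u)\big)\Pi g^0(\nu)=V_k(u)-V_k(u^*).\tag{10}$$

Replace $g^0$ by a nearby rational array $g$, with $g_i(\nu)>0$ when $\nu_i>0$ and $g_i(\nu)=0$ otherwise. Take it so near that the left side of (10) changes by less than $\delta/3$ in $C^1(D)$. Choose a positive integer $R$ for which all the numbers

$$s_i(\nu)=R\,g_i(\nu)/\nu_i\qquad(\nu_i>0)$$

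are integers, and let $s$ be the largest of them. Build the tableau of Section 5. By (8), $\gamma_i(\nu)=Rg_i(\nu)/M$.

*Choosing $N$.* Write the block weights as $y/a_M$, and use the coordinate $u=\sqrt{k/d}\,\Pi y$. The type probabilities depend only on $u$. Take a target with coordinate $u^*$, and set $\eta=M\sqrt{d/k}/(Ra_M)$. Equations (3) and (4) become exactly $\dot u=\widetilde V(u)$ and $\lambda=\widetilde\ell(u)$, where

$$\widetilde V(u)=\sum_\nu\big(P_\nu(u^*)-P_\nu(u)\big)\Pi g(\nu),$$

$$\widetilde\ell(u)=\sum_\nu\big(P_\nu(u^*)-P_\nu(0)\big)\log\frac{P_\nu(u)}{P_\nu(0)}.$$

This proves (c) and shows that $\widetilde V(u^*)=0$. By Proposition 3, $P_\nu\to\beta_\nu$ in $C^1(D)$ as $N\to\infty$. Together with (10), this gives (a) for large $N$.

The $\beta_\nu$ are positive on $D$, so $\widetilde\ell$ converges in $C^1(D)$ to the same expression with $\beta_\nu$ in place of $P_\nu$. Now $\log(\beta_\nu(u)/\beta_\nu(0))$ equals $\sqrt{d/k}\,\nu\cdot u$ plus a term independent of $\nu$. That term drops out of the sum. Since $\sum_\nu\beta_\nu(u)\nu=kq$, the limit is

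$$k\Big(q\big(\sqrt{d/k}\,u^*\big)-\frac1d\mathbf 1\Big)\cdot\sqrt{d/k}\,u=J_k(u^*)\cdot u.$$

So (b) also holds for large $N$. □

## 7 Only the ends of the learning curve are restricted

We can now prove the main result.

**Proposition 5.** *For a continuously differentiable function $\psi:[0,\infty)\to\mathbb R$, the following are equivalent.*

*(a) For every $\varepsilon>0$ there is a successful standard experiment, with some tableau, target and learning rate, in which*

$$|\lambda(t)-\psi(t)|+|\lambda'(t)-\psi'(t)|<\varepsilon\qquad\text{for all }t\ge0.$$

*(b) $\psi(0)=0$, and as $t\to\infty$, $\psi(t)$ tends to a finite nonnegative limit and $\psi'(t)$ tends to $0$.*

*Proof.* In a standard experiment, $\lambda(0)=0$. If the experiment is successful, then $\mathbf p(\mathbf w(t))\to\mathbf p^+$ and $\dot{\mathbf w}\to\mathbf 0$. Since $\lambda$ is a smooth function of $\mathbf w$ modulo $\mathbf 1$, it follows that $\lambda'\to0$ and

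$$\lambda(t)\to\sum_j\big(p_j^+-p_j(\mathbf 0)\big)\log\frac{p_j^+}{p_j(\mathbf 0)}.$$

Every term of this sum is nonnegative. These properties pass to uniform limits, so (a) implies (b).

Now assume (b). Blend $\psi$, over a late interval of unit length, into a positive constant near its limit, and then smooth it. This changes $\psi$ and $\psi'$ as little as we like. So we may assume that $\psi$ is smooth on $\mathbb R$, that $\psi(0)=0$, and that $\psi(t)=\Lambda>0$ for all $t\ge T$.

Take $d=3$, so that $\mathcal E$ is a plane, and choose $u^*$ with $\|u^*\|^2=\Lambda$. We use two linear coordinates on the plane. The first is $\ell(u)=u^*\cdot u$. The second, which will serve as a clock, is any linear function $\sigma$ that is independent of $\ell$ and has $\sigma(u^*)=T+2$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,T]$ and to $1$ on $[T+1,\infty)$. Define $V$ by

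$$\dot\sigma=1-\chi(\sigma)+\chi(\sigma)(T+2-\sigma),\qquad \dot\ell=\psi'(\sigma)+\chi(\sigma)(\Lambda-\ell).$$

The solution from $0$ has $\sigma=t$ and $\ell=\psi(t)$ until time $T$. After that, $\ell$ stays at $\Lambda$ while $\sigma$ increases to $T+2$. So this solution converges to $u^*$ and has $\ell=\psi(t)$ at all times. On the half-plane $\sigma\ge T+1$, the field is simply $V(u)=u^*-u$.

Let $U$ be a closed ball of small radius $\rho$ about $u^*$, contained in that half-plane. Choose a time $T'>T$ at which the solution is within $\rho/2$ of $u^*$. Let $D$ contain $U$ and the whole solution in its interior, and apply Proposition 4 with $\delta<1/2$.

As $\delta\to0$, Grönwall's inequality shows that the solution for $\widetilde V$ converges to the solution for $V$, uniformly on $[0,T']$. Hence $\lambda\to\psi$ and $\lambda'=\nabla\widetilde\ell\cdot\widetilde V\to\psi'$, uniformly on that interval. For small $\delta$, the learner is in $U$ at time $T'$.

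Both fields vanish at $u^*$, and their derivatives differ by less than $1/2$. Therefore

$$\|\widetilde V(u)-(u^*-u)\|\le\tfrac12\|u-u^*\|\qquad\text{on }U.$$

So $\frac{d}{dt}\|u-u^*\|^2\le-\|u-u^*\|^2$ there. The learner stays in $U$ and converges to $u^*$, which makes the experiment successful. For $t\ge T'$,

$$|\lambda(t)-\Lambda|\le\delta+\rho\sqrt\Lambda,\qquad|\lambda'(t)|\le\tfrac32\rho\,(\sqrt\Lambda+\delta).$$

Choosing first $\rho$ and then $\delta$ small enough gives (a). □

For example, performance can remain as near to chance as we like, with slope as small as we like, and then climb ten logits in a thousandth of the time already spent. It can also fall far below chance, or rise and fall any finite number of times, before the target is acquired. The approximation includes the slope at $t=0$, so these examples do not hide a brief initial burst of the kind mentioned in Moreton's footnote 5.

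On any bounded time interval, the same curves arise in the design of Moreton's simulations, where training is uniform on a set of legal words and the test opposes legal to illegal words. Approximate the target's type probabilities by rationals. Duplicate all candidates equally often, and declare a small fraction of them legal, in the corresponding proportions and equally within each type. The test is then matched, with $\alpha$ equal to the fraction of illegal words, which can be made as near to $1$ as we like. Equations (3) and (4) change arbitrarily little, and so does the curve on the given interval. In this variant the constraints do not separate the legal words from the illegal ones.

## 8 One fixed tableau already allows unbounded acceleration

The tableau in Proposition 5 depends on $\varepsilon$. One might therefore hope to keep M2 with a constant factor that depends on the tableau. This too is impossible.

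**Proposition 6.** *There are a tableau with 34 constraints, a number $\Lambda>0$, and successful standard experiments on that tableau, indexed by $\varepsilon>0$ and all with $\eta=1$, that have the following properties. As $\varepsilon\to0$, $\lambda_\varepsilon'(0)\to0$. There are times $T_\varepsilon\to\infty$ such that, for every $\delta>0$, some $K$ independent of $\varepsilon$ satisfies*

$$|\lambda_\varepsilon(t)|<\delta\quad(0\le t\le T_\varepsilon-K),\qquad|\lambda_\varepsilon(t)-\Lambda|<\delta\quad(t\ge T_\varepsilon+K)$$

*for all sufficiently small $\varepsilon$.*

*Proof.* Let block $A$ have 6 constraints. Let block $B$ consist of two halves of $h$ constraints each. Any $h\ge14$ will do, and $h=14$ gives $m=34$. The profiles are as follows.

| Type | Profile | $\gamma_A-\gamma_B$ |
|---|---|---|
| 1 | any two members of $A$ | $1/3$ |
| 2 | one member of $A$ and one whole half of $B$ | $-1/3$ |
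| 3 | one member of each half of $B$ | $-1/h$ |

Every pair of constraints is contained in profiles of exactly one type, so the top two constraints determine the winner's type. Let $P_{AA}(\theta)$ be the probability that both lie in $A$, and $P_{BB}(\theta)$ the probability that both lie in $B$. Then $P_1=P_{AA}$ and $P_3=\frac{h}{2h-1}P_{BB}$, so

$$f=-\frac13+\frac23P_{AA}+\frac{h-3}{3(2h-1)}P_{BB}.\tag{11}$$

Let $Y_1>Y_2$ be the two largest noise values in $A$, and $Z_1>Z_2$ the two largest in $B$. Then $P_{AA}'$ is the density of $Z_1-Y_2$, and $-P_{BB}'$ is the density of $Z_2-Y_1$.

Write $\varphi$ and $\Phi$ for the standard normal density and distribution function. The largest and second largest of $n$ independent standard normal variables have densities

$$n\varphi\Phi^{n-1}\qquad\text{and}\qquad n(n-1)\varphi\Phi^{n-2}(1-\Phi).\tag{12}$$

With $I=12h\int\varphi^2\Phi^{2h+3}(1-\Phi)>0$, this gives $P_{AA}'(0)=5I$ and $P_{BB}'(0)=-(2h-1)I$. Hence

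$$f'(0)=\frac{13-h}{3}\,I<0.$$

Next we show that $f'$ changes sign only once. Both densities in (12) are log-concave, and the ratio of the first to the second is increasing. If the ratio of two densities is nondecreasing, it remains so after both are convolved with the same log-concave density (Shaked and Shanthikumar, 2007, §1.C). Apply this first to $Z_1-Y_2$ and $Z_2-Y_2$, and then to $Z_2-Y_2$ and $Z_2-Y_1$. It follows that $P_{AA}'/(-P_{BB}')$ is nondecreasing. So $f'$ can change sign only from negative to positive, and its zeros form an interval.

As a Gaussian convolution, $f$ is analytic, so that interval has at most one point. Also, (11) gives $f(0)<0$, because $P_{AA}(0)<1/4$ and the last coefficient is below $1/6$. On the other hand, $f(\theta)\to1/3$ as $\theta\to\infty$. There is therefore a unique $\theta_0>0$ with $f(\theta_0)=f(0)$. We have $f<f(0)$ on $(0,\theta_0)$, and $f'>0$ on $[\theta_0,\infty)$.

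Take the target $\theta^*=\theta_0+\varepsilon$. Then $f(\theta)<f(\theta^*)$ on $[0,\theta^*)$. By (5), $\theta(t)$ increases to $\theta^*$, so the experiment is successful. Its initial speed $f(\theta^*)-f(0)$ tends to $0$ with $\varepsilon$.

Let $T_\varepsilon$ be the time at which $\theta=\theta_0/2$. For $\varepsilon=0$ the solution stays at $0$, so continuous dependence gives $T_\varepsilon\to\infty$. On the other hand, $\dot\theta\ge f(0)-f(\theta)$. So for any fixed small $\rho>0$, the learner crosses $[\rho,\theta_0-\rho]$ in a time bounded independently of $\varepsilon$.

Finally, (4) makes $\lambda$ a smooth function of $(\theta,\theta^*)$ that vanishes at $\theta=0$. Let $\Lambda$ be its value at $(\theta_0,\theta_0)$. Every term of (4) is nonnegative there, and the term for type 1 is positive, so $\Lambda>0$. The assertions follow from the bounds on $\theta$, with $\rho$ chosen small in terms of $\delta$. □

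By the mean value theorem, the largest slope of $\lambda_\varepsilon$ stays above a positive constant while the initial slope tends to zero. M1 fails here as well, since the log-likelihood also stagnates for an arbitrarily long time and then rises by a fixed amount in bounded time.

## 9 Discussion

Moreton's inference from abruptness to transfer depends on the grammar as well as on the update rule. With the same rule, constraints, data and test, a Maximum Entropy learner must be fastest at the start, while a Stochastic OT learner can stagnate, regress or leap on its way to the correct grammar. Abruptness from an unbiased initial state would therefore count against the first model. It would not count against the second unless more were known about the constraints. Several questions remain.

▷ The tableaus used here are artificial, and those of Section 7 are very large. Which linguistically motivated constraint sets allow acceleration from zero? Proposition 1 rules out acceleration in weight space for matroids, but it does not say that every other tableau allows it. Nor is 34 claimed to be the smallest possible number of constraints.

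▷ The proofs concern the averaged rule (2). They show convergence to the target from exactly equal weights, without addressing perturbations that break the symmetry within blocks. How much does trial-by-trial noise shorten the plateau of Section 8 at a given step size?

▷ Rule (2) promotes and demotes by equal amounts. Does Proposition 5 still hold if promotion is calibrated as in Magri (2012), or omitted altogether?
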